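# On the Learnability of Race-Free Causal Domains: Hidden Time without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether causal domains remain hard to learn when the state in which the environment settles does not depend on the order in which its laws are resolved. We call such domains race-free. Michael (2007) showed that domains of order two with a single non-monotone law cannot be learned from initial and final states unless factoring is easy. We show that this hardness is due to a race. Race-free domains of any fixed order, with any fixed number of non-monotone laws, are learnable in polynomial time from passive observations, under every distribution and for any number of hidden steps. We then locate the limits of this phenomenon. With many non-monotone laws, observation no longer suffices, but experimentation does if only a constant number of fluents can change back. Without that condition, race-free domains resist even unrestricted experimentation, provided that one-way functions exist.

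## Introduction

An agent that acts on its environment usually sees the situation before the action and the situation after things have settled. Michael (2007) formalized learning from such pairs, with the unseen evolution governed by causal laws. He proved the task intractable even when every law has at most two preconditions, only one law contains a negation, and the environment settles in logarithmically many steps.

In that framework all triggered laws take effect together, on the tick of a global clock, and the hard domains depend on this. They evaluate a circuit and then destroy the evidence by making every wire true. The non-monotone law records the answer in the one tick between these two events. If it is resolved a moment late, the answer is lost. Many environments are not like this: their mechanisms run at unrelated speeds, and they settle in the same state regardless. *Can an environment hide its causal structure without relying on timing?*

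Order independence gives the agent no new observations. Intermediate states are still unseen, and later laws can still overwrite the traces of earlier ones. Nevertheless, it changes what can be learned. For race-free domains of fixed order we obtain the following picture, where hardness is under standard cryptographic assumptions.

| Restriction | Observations, or restricted queries | Unrestricted queries |
|---|---|---|
| $O(1)$ non-monotone laws | learnable (Theorem 3) | learnable |
| $O(1)$ fluents can change back | hard at order 3 (Corollary 6) | learnable (Theorem 4) |
| none | hard at order 3 | hard at order 10 (Corollary 9) |

Our main result is Theorem 3. Its proof joins many observed transitions into one imaginary environment, made of copies of the domain that share the fluents of the non-monotone laws. This environment again has unique outcomes. As a consequence, small fragments of different observations can be combined into sound conclusions about a new situation. The agent never reconstructs a hidden trajectory.

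We close with a discussion of related work and of the role of our assumptions.

## A Framework of Race-Free Change

We keep the syntax of (Michael 2007), and let laws be resolved at any speed.

**Definition 1 (Laws and Domains)** *Let $\mathcal F$ be a set of $n$ **fluents**. A **state** is a truth assignment to $\mathcal F$. A **law of order** $k$ has the form "$S$ causes $L$", where the **preconditions** $S$ are at most $k$ literals and the **effect** $L$ is a literal. It is **monotone** if all these literals are positive. A **domain** of order $k$ is a set of such laws.*

**Definition 2 (Steps and Runs)** *A law is **triggered** in a state if its preconditions hold, and **active** if in addition its effect is false. A **step** makes true the effects of a non-empty set of active laws and changes nothing else. It is a **move** if it uses one law, and **synchronous** if it uses all active laws. A **run** is a sequence of consecutive steps. A state with no active law is **stable**.*

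**Definition 3 (Race-Free Domains)** *A domain is **race-free** if (i) no state triggers two laws with opposite effects, (ii) there is no infinite run, and (iii) for every state $\sigma$, all maximal runs from $\sigma$ end in the same state. This state is the **outcome** $\mathrm{out}(\sigma)$.*

The original semantics follows the synchronous run, so on race-free domains it yields the same final states. Note that every step preserves the outcome.

Every monotone domain is race-free. So is the domain

- $\{\mathit{overload}\}$ causes $\mathit{broken}$,
- $\{\mathit{switch},\neg \mathit{broken}\}$ causes $\mathit{light}$,
- $\{\mathit{broken}\}$ causes $\neg \mathit{light}$.

Under an overload the light may or may not flash, but it ends up off. Adding "$\{\mathit{light}\}$ causes $\mathit{awake}$" creates a race.

**Definition 4 (Cores and Reversible Fluents)** *A **core** of a domain is any set containing all fluents mentioned in its non-monotone laws. A fluent is **reversible** if it changes value at least twice in some run.*

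A domain of order $k$ with $r$ non-monotone laws has a core of size at most $(k+1)r$, and at most $r$ reversible fluents.

## Learning from Observing Outcomes

We recall the learning models of (Michael 2007). The agent receives examples $\langle\sigma,\mathrm{out}(\sigma)\rangle$ of an unknown domain $c$, with $\sigma$ drawn independently from an arbitrary distribution $\mathcal D$. Hypotheses may have any form, but must be evaluatable within the time allowed for learning. A domain of fixed order has size polynomial in $n$.

**Definition 5 (Learnability by Generation)** *A class of domains is **learnable by generation** if an algorithm running in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$ returns, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{\sigma\sim\mathcal D}[h(\sigma)\ne \mathrm{out}(\sigma)]\le\varepsilon$.*

**Definition 6 (Weak Learnability by Recognition)** *A class is **weakly learnable by recognition** if, for some polynomials $P,Q$, a polynomial-time algorithm returns with probability at least $1/P(n)$ a hypothesis that decides whether $\tau=\mathrm{out}(\sigma)$ with accuracy at least $1/2+1/Q(n)$. Here $\sigma\sim\mathcal D$, and $\tau$ is the true outcome with probability $1/2$ and an arbitrarily chosen wrong state otherwise.*

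As in Michael's reduction, our wrong states will differ from the true outcome in one designated fluent. We prove positive results for generation, and negative results for weak recognition.

**Definition 7 (Queries)** *An **unrestricted query** returns $\mathrm{out}(\sigma)$ for a state $\sigma$ chosen by the agent. A **restricted query** returns $\langle\sigma',\mathrm{out}(\sigma')\rangle$ for some $\sigma'$ that agrees with $\sigma$ on a fixed set containing an inverse polynomial fraction of the fluents.*

We use Occam's razor (Blumer *et al.* 1987) in the following form. Fix a set of at most $2^B$ hypotheses and draw at least $(B+\ln(1/\delta))/\varepsilon$ examples. With probability at least $1-\delta$, every hypothesis in the set that fits all the examples has error at most $\varepsilon$. Running times below omit factors polynomial in $1/\varepsilon$ and $\log(1/\delta)$, and assume $k\geq1$.

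## Positive Results in Domain Learning

### Passive Learning with Few Non-Monotone Laws

Fix a race-free domain $c$ of order $k$ with a core $K$, and let $M=\mathcal F\setminus K$. Write states as $(u,X)$, where $u\in\{0,1\}^K$ and $X\subseteq M$ is the set of true fluents outside the core. Fluents of $M$ occur only positively in $c$. They therefore never become false, and enlarging $X$ keeps every triggered law triggered. Monotone laws may freely read and write both $K$ and $M$.

Let $\Gamma$ be the directed graph on $\{0,1\}^K$ with an edge $u\to u'$ whenever, for some $X$, a move leads from $(u,X)$ to $(u',X)$. Every such move is also available when $X=M$, so a cycle would give an infinite run. Hence **$\Gamma$ is acyclic**.

The *amalgam* $c^{(N)}$ consists of $N$ copies of $c$ that share the fluents of $K$, each with its own copy of $M$. Its states have the form $(u;X_1,\dots,X_N)$.

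**Lemma 1 (Amalgamation)** *From any state of $c^{(N)}$, all maximal sequences of moves are finite and end in the same state.*

**Proof:** Each move either enlarges some $X_i$ or follows an edge of $\Gamma$, so all sequences are finite. By Newman's lemma (1942), a terminating relation has unique normal forms if any two one-step successors of an element have a common descendant. So consider two moves from the same state.

If both laws are monotone, each remains triggered after the other is applied. Both results then lead to the state in which the two effects have been added.

Otherwise one of the laws is non-monotone. It mentions only fluents of $K$, so it belongs to every copy. The two moves therefore lie in a common copy $i$. Since $c$ is race-free, further moves of copy $i$ bring both results to the same values on $K$ and on the $i$th copy of $M$. No other fluent is touched. □

Now suppose that $N\geq1$ examples begin with the same core value $a$ and end with the same core value $b$:
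$$\mathrm{out}(a,X_i)=(b,Y_i),\qquad i=1,\dots,N.$$
We keep two summaries of this group.

- Let $H_{ab}$ contain each implication $T\to v$, with $T\subseteq M$, $|T|\le k$ and $v\in M$, such that every $Y_i$ containing $T$ contains $v$. Let $\mathrm{cl}_{ab}(X)$ be the least superset of $X$ closed under $H_{ab}$.
- Call $Z\subseteq M$ *covered* if each subset of $Z$ of size at most $k$ lies in some $Y_i$. Different subsets may lie in different $Y_i$.

We say that the group $(a,b)$ *accepts* $X$ if $\mathrm{cl}_{ab}(X)$ is covered.

**Lemma 2 (Pooling of Observations)** *If $(a,b)$ accepts $X$ and $\mathrm{out}(a,X)=(b',Y)$, then $Y\subseteq \mathrm{cl}_{ab}(X)$, and $\Gamma$ has a possibly empty path from $b'$ to $b$.*

**Proof:** In $c^{(N)}$ let $\sigma=(a;Y_1,\dots,Y_N)$ and $\tau=(b;Y_1,\dots,Y_N)$. The state $\tau$ is stable, because each $(b,Y_i)$ is.

Take a sequence of moves of $c$ from $(a,X_1)$ to $(b,Y_1)$. Its states have their $M$-parts inside $Y_1$, so the moves that change the core can be replayed with $Y_1$ in place from the start. Thus $\sigma$ leads to $\tau$.

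By Lemma 1, every state reachable from $\sigma$ by moves leads to $\tau$. Fluents outside $K$ never become false, so every such state has the form $(u;Y_1,\dots,Y_N)$. Let $U$ be the set of values $u$ that occur. Then $a\in U$, and every $u\in U$ has a path to $b$ in $\Gamma$.

Put $Z=\mathrm{cl}_{ab}(X)$. We claim that no move of $c$ leaves the set
$$\{(u,W): u\in U,\ W\subseteq Z\}.$$
Consider a law active at such a state $(u,W)$. Let $T\subseteq Z$ be its preconditions in $M$, so $|T|\le k$.

- Suppose it changes the core to $u'$. Since $Z$ is covered, $T\subseteq Y_i$ for some $i$. The $i$th copy of the law is active at $(u;Y_1,\dots,Y_N)$, so $u'\in U$.
- Suppose its effect is $v\in M$. If some $Y_i$ contained $T$ but not $v$, the $i$th copy of the law would enlarge $Y_i$ at the reachable state $(u;Y_1,\dots,Y_N)$, which is impossible. So $T\to v$ belongs to $H_{ab}$, and $v\in Z$.

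The set contains $(a,X)$, and therefore contains $(b',Y)$. □

**Theorem 3 (Learning from Observations)** *Race-free domains of order $k$ can be learned by generation, without queries,*

*(i) in time $2^{O(|K|)}n^{O(k)}$, if a core $K$ is given;*

*(ii) in time $n^{O(kr)}$, if it is known only that at most $r\ge1$ laws are non-monotone.*

**Proof:** For (i), group the examples by their initial and final core values. For each $a$, define a relation on the values $b$ for which the group $(a,b)$ is non-empty. Put $b'\prec_a b$ if $b'\neq b$ and $(a,b)$ accepts the initial set $X$ of some example in the group $(a,b')$.

By Lemma 2, $b'\prec_a b$ implies a non-empty path from $b'$ to $b$ in $\Gamma$. So $\prec_a$ is acyclic, and we extend it to a linear order. On input $(a,X)$, the hypothesis finds the first $b$ in this order such that $(a,b)$ accepts $X$, and predicts
$$h(a,X)=(b,\mathrm{cl}_{ab}(X)).$$
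If there is no such $b$, it predicts a fixed state.

Consider an example with $\mathrm{out}(a,X)=(b,Y)$. The set $Y$ contains $X$ and is closed under $H_{ab}$, so $\mathrm{cl}_{ab}(X)\subseteq Y$. Hence $(a,b)$ accepts $X$, and Lemma 2 gives $\mathrm{cl}_{ab}(X)=Y$. Any other group that accepts $X$ comes later in the order. So $h$ fits every example.

For each pair $(a,b)$, the hypothesis records whether the group is present, its rank, the set $H_{ab}$, and the covered sets of size at most $k$. This takes $B=O(4^{|K|}(n+1)^{k+1})$ bits, however many examples there are. Building and evaluating $h$ takes time polynomial in $B$ and the sample size. Occam's razor gives (i).

For (ii), run the construction on one sample for every set $K$ of at most $(k+1)r$ fluents. Discard a set if some $\prec_a$ is cyclic or the hypothesis does not fit the sample, and return any remaining hypothesis. A true core is never discarded, and naming $K$ adds $O(kr\log n)$ bits to $B$. □

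In particular, the race-free members of the class that Michael (2007, Corollary 2) proves hard are learnable in polynomial time. When the core is known, logarithmically many non-monotone laws can be tolerated.

### Active Learning with Few Reversible Fluents

An agent with unrestricted queries can test whether a conjectured move preserves the outcome. This allows any number of negative preconditions.

**Theorem 4 (Learning from Experiments)** *Race-free domains of order $k$ can be learned by generation, with unrestricted queries,*

*(i) in time $2^{O(|R|)}n^{O(k)}$, if a set $R$ containing all reversible fluents is given;*

*(ii) in time $n^{O(k+r)}$, if it is known only that at most $r$ fluents are reversible.*

**Proof:** For (i), maintain a set of laws $H\supseteq c$. Initially it contains all laws of order $k$, of which there are at most $B=2n(2n+1)^k$. To predict the outcome of $\sigma$, take $\sigma$ as the current state and repeat the following.

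1. Compute the set $V$ of states reachable from the current state by moves of $H$ that change fluents in $R$. It has at most $2^{|R|}$ members.
2. If some state of $V$ is stable under $H$, predict it.
3. Otherwise, take a move of $H$ from a state of $V$ that changes a fluent outside $R$, and make its result the current state. Fail if there is no such move, or if this was the $(n+1)$st one.

All choices follow a fixed order. Suppose that this procedure does not predict $\tau=\mathrm{out}(\sigma)$ on an example. We show how to find a law in $H\setminus c$.

Query every state explored. If an explored move changes the outcome, its law is not in $c$. Otherwise all explored states have outcome $\tau$. A state stable under $H$ is stable under $c$, so any prediction would have been $\tau$. The procedure therefore failed, in one of two ways.

- *There was no move in step 3.* Then $V$ is closed under all moves of $H$, and hence of $c$, so $\tau\in V$. By step 2, some law of $H$ is active at $\tau$. It is not in $c$.
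- *There were $n+1$ moves in step 3.* Then some fluent outside $R$ was changed in both directions, so one of these moves had an effect that is false in $\tau$. If its law were in $c$, a run starting with that move and ending in $\tau$ would change the fluent twice. So it is not in $c$.

Delete the law found, and repeat until the hypothesis fits the sample. There are at most $B$ deletions and $2^B$ hypotheses, so Occam's razor gives (i).

For (ii), try every set $R$ of at most $r$ fluents, each time with a fresh $H$. Abandon an attempt when an error yields no law to delete. Every attempt ends within $B$ deletions, and one with a correct $R$ fits the sample. Naming $R$ adds $O(r\log n)$ bits. □

## Negative Results in Domain Learning

### Hiding from an Observer

With many non-monotone laws, a circuit can cover its tracks without a clock, by overwriting each gate only after it has been read.

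We use circuits of two-argument NAND gates, in which the output gate has no successor and every other gate has one or two. Any circuit of fan-in two takes this form with a constant-factor increase in size, by copying values through trees of double negations. Formulas also keep their depth up to a constant factor. Below, $\sigma_x$ denotes the state in which designated input fluents hold $x$ and all other fluents are false.

**Theorem 5 (Race-Free Reduction of Circuit Learning)** *Let $C$ be such a circuit, with $\ell$ inputs, $t\le S$ gates and depth $D$. There is a race-free domain of order 3 over $\ell+2S$ fluents, with only positive effects and at most $2t$ non-monotone laws, such that:*

*(i) in $\mathrm{out}(\sigma_x)$ the inputs hold $x$, a fixed answer fluent holds $C(x)$, and all other fluents are true;*

*(ii) every synchronous run has at most $2D+1$ steps.*

**Proof:** Each input $u$ has a fluent $w_u$. Each gate $v$ has fluents $w_v$ (its value) and $d_v$ (done). Unused fluents are caused unconditionally. The answer fluent is $w_o$, where $o$ is the output gate. A gate $v$ with predecessors $u,u'$ has the following laws.

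1. $\{w_u,w_{u'}\}$ causes $d_v$.
2. $\{d_u,\neg w_u,\neg d_v\}$ causes $w_v$, and likewise for $u'$. If $u$ is an input, $d_u$ is omitted.
3. $\{w_v\}$ causes $d_v$.
4. If $v\ne o$, then $\{d_{v'}: v'\text{ is a successor of }v\}$ causes $w_v$.

All effects are positive, so there are no opposite effects and no infinite runs.

Fix an arbitrary initial state. Call a gate *set* if $w_v$ or $d_v$ holds, and *spent* if its law 4 is triggered. Both properties persist. Inputs are always set, and neither inputs nor $o$ are ever spent. Let $\mathrm{val}(v)$ be the initial value of $w_v$ if $v$ is initially set, and the NAND of $\mathrm{val}(u)$ and $\mathrm{val}(u')$ otherwise.

We claim that, throughout any run, $w_v=\mathrm{val}(v)$ whenever $v$ is set and not spent. This holds initially. Consider a step after which a gate $v$ is set and not spent, so that its law 4 played no part.

- If $v$ was already set, law 2 is not active for it, and $w_v$ is unchanged.
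- If $v$ was not set, its predecessors were not spent. By induction, law 1 can be triggered only if $\mathrm{val}(v)=0$, and law 2 only if $\mathrm{val}(v)=1$. In either case $w_v=\mathrm{val}(v)$ after the step.

In a stable state every $d_v$ holds, by laws 1–3 and induction along the circuit. By law 4, $w_v$ then holds for every gate $v\neq o$. By the claim, $w_o=\mathrm{val}(o)$. So the final state does not depend on the run, and from $\sigma_x$ we have $\mathrm{val}(o)=C(x)$.

In a synchronous run, each gate of depth $j$ is done after $2j$ steps. One further step resolves law 4. □

**Corollary 6 (Restricted Queries Are Weaker)** *Consider the race-free domains of order 3 with only positive effects and synchronous runs of length $O(\log n)$. They are learnable by generation with unrestricted queries. Under the Factoring Assumption, they are not weakly learnable by recognition with restricted queries.*

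**Proof:** No fluent is reversible, so the first claim follows from Theorem 4.

Under the Factoring Assumption, $\mathrm{NC}^1$ circuits are not weakly PAC learnable with membership queries (Kharitonov 1993, Theorem 6). Expand such a circuit into a formula and apply Theorem 5. Labelled inputs give examples of the domain. A restricted query is answered by keeping the input fluents, making the rest false, and asking one membership query.

A recognizer then gives an equally accurate predictor for $C(x)$. Choose a random bit $\beta$, and present $\sigma_x$ with the final state whose answer fluent is $\beta$. Predict $\beta$ if the pair is accepted, and $1-\beta$ otherwise. □

The *Factoring Assumption* says that no polynomial-time algorithm factors, with non-negligible probability, the product of two random primes of equal length, both congruent to 3 modulo 4.

The same reduction accounts for both costs in Theorem 3. A *$j$-junta* is a function that depends on at most $j$ of its inputs.

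**Corollary 7 (The Cost of the Core)** *Consider learning race-free domains of order 3 by generation, without queries.*

*(i) If time $2^{o(|K|)}n^{O(1)}$ suffices when a core is given, then circuits of fan-in two with at most $S$ gates and inputs are PAC learnable in time $2^{o(S)}$.*

*(ii) If polynomial time suffices for at most $r(n)$ non-monotone laws, where $r(n)\to\infty$, then $j(\ell)$-juntas on $\ell$ inputs are PAC learnable in polynomial time for some $j(\ell)\to\infty$.*

**Proof:** For (i), apply Theorem 5 and take all $O(S)$ fluents as the core. For (ii), every $j$-junta has a circuit of the required form with at most $\alpha2^j$ gates, for an absolute constant $\alpha$. Choose $j(\ell)\to\infty$ with $\alpha2^{j(\ell)}\le\min\{\ell,r(3\ell)/2\}$ for large $\ell$, and apply Theorem 5 with $S=\ell$. □

The first conclusion would break every exponentially secure pseudorandom function of linear size; see (Boneh *et al.* 2018) for candidates. Learning juntas of unbounded size is a long-standing obstacle, and Vardi (2026) gives lattice-based evidence of its hardness.

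### Hiding from an Experimenter

An unrestricted query can place the environment in the middle of its computation. We defeat such queries with a lock. Every state that exposes the computation must contain the solution of a hard puzzle, or else it collapses to a trivial outcome. The difficulty is that a schedule may postpone the collapse as long as it likes, so no other law may erase the evidence of tampering in the meantime.

**Theorem 8 (Locking a Circuit)** *Let $C$ and $\Lambda$ be circuits of fan-in two, and let $\Lambda(s)=1$. There is a race-free domain of order 10 and polynomial size such that:*

*(i) in $\mathrm{out}(\sigma_x)$ the inputs hold $x$, an answer fluent holds $C(x)$, and the other fluents have fixed values independent of $C$, $s$ and $x$;*

*(ii) a polynomial-time algorithm, given $\Lambda$, the number of inputs and a size bound for $C$, an oracle for $C$, and any state $\sigma$, returns either $\mathrm{out}(\sigma)$ or a string accepted by $\Lambda$;*

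*(iii) if $C$ and $\Lambda$ are formulas of depth $O(\log n)$, then synchronous runs have length $O(\log n)$.*

**Proof:** We may assume that $|s|\geq2$, that there are no constant gates, and that both outputs are gates. Combine the circuits into one network of *nodes*.

- The *lock* consists of key nodes $p_1,\dots,p_{|s|}$ and the gates of $\Lambda$ applied to them. Its output is $z$.
- The *payload* consists of a tree of copies of $z$, gates $x_i\wedge z$, and the gates of $C$ applied to these. Its output is $o$.

The inputs $x_i$ are fluents and do not count as nodes. Insert balanced copying trees so that every node has at most two successors. Pad the payload with further copies of $z$ to a size determined by the given bounds. Every payload node is a descendant of $z$, and the lock depends only on $\Lambda$.

Each node $v$ has a value $w_v$ and a mark $m_v$. There are also fluents $d$ (done), $b$ (answer) and $e$ (alarm). Finally, take a balanced binary tree whose leaves stand for the literals "$w_{p_j}=s_j$". Give each internal vertex a *tree fluent*, and call the one at the root $\gamma$.

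A node is *free* if none of its successors is marked. A gate $v$ is *correct* if its predecessor nodes are marked, $w_v$ equals its gate function on the current argument values, and, in case $v=z$, also $w_v=1$. Key nodes are always correct. A node is *faulty* if it is marked and not correct.

The laws follow. Each condition is expanded into one law per satisfying assignment of the fluents it reads, and "$f:=\varphi$" causes $f$ or $\neg f$ according to $\varphi$. Laws 1–7 all have the further precondition $\neg e$.

1. If $\neg d$, and $v$ is unmarked and free with all predecessors marked, then $w_v:=$ its gate function, or $s_j$ if $v=p_j$.
2. If $\neg d$ and $\gamma$, and $v$ is free and correct, cause $m_v$.
3. If $\neg\gamma$, and $v$ is free and correct, cause $\neg m_v$.
4. If $d$, and $v$ is unmarked and free, cause $\neg w_v$.
5. Each tree fluent $:=$ the conjunction of $\neg d$ and its two children.
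6. If $\neg d$ and $m_o$, then $b:=w_o$. If $m_o$ and $b=w_o$, cause $d$.
7. If $v$ is faulty, cause $e$.
8. $\{e\}$ causes $f$, for every fluent $f$.

Law 2 is the longest. It reads $e$, $d$, $\gamma$, four neighbouring marks and three values, so the order is 10. Laws with opposite effects have contradictory preconditions.

*Faults are invariant.* Consider any step from a state in which $e$ is false.

If $v$ is marked, then $w_v$ cannot change. Its predecessors are not free, so their values and marks cannot change either. Thus the correctness of $v$ is unchanged, and if $v$ is faulty it keeps its mark.

If $v$ becomes marked, then it was correct and $\gamma\wedge\neg d$ held, so laws 3 and 4 were triggered nowhere. Its predecessors keep their marks and values. If $v$ is a gate, law 1 assigns $w_v$ its present value. Thus $v$ stays correct.

Hence the step neither creates nor removes a fault.

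*Runs are finite.* Once $e$ holds, only law 8 applies. So an infinite run would have $e$ false throughout, and $d$ eventually constant.

If $d$ is true, then $b$ is constant, and marks, values and tree fluents can only become false. If $d$ is false, each key value changes at most once. The tree fluents then become constant from the leaves upward. Once $\gamma$ is constant, each mark changes at most once more. Once the marks are constant, each gate value changes at most once more, because marked predecessors have constant values. Finally $b$ becomes constant. In both cases the run ends.

*Outcomes are unique.* If the initial state has $e$ true or has a fault, every maximal run reaches $e$ and ends with all fluents true. Otherwise no run ever has a fault or an alarm. Consider a stable state that such a run reaches.

If $\gamma$ is false, no node is marked, since the last marked node in topological order would activate law 3.

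Suppose $d$ is false. By law 5, $\gamma$ holds exactly when the keys equal $s$. If $\gamma$ were false, law 1 would be active at a wrong key. So $\gamma$ holds and the keys equal $s$. If some node is unmarked, take the first one in topological order. It is free, because a marked successor would be faulty. By law 1 it holds its true value on input $(x,s)$, which is 1 in the case of $z$. It is therefore correct, and law 2 is active. So all nodes are marked, but then law 6 is active, a contradiction.

Thus $d$ is true. By laws 5, 3 and 4, all tree fluents, marks and values are false. If $d$ was true initially, $b$ has kept its initial value. Otherwise consider the step that caused $d$. At that moment $o$ was marked and there was no fault, so all its ancestors were marked and correct. Hence $w_z=1$ and $b=w_o=C(x)$, and $b$ does not change in that step or later. This proves that the domain is race-free, and gives (i).

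*Simulation.* Given $\sigma$, apply the first case that fits.

- If $e$ holds or a lock node is faulty, return the all-true state.
- If $z$ is marked, return the key values. As no lock node is faulty, $\Lambda$ accepts them.
- If a payload node is marked, return the all-true state. The first marked node on a path to it from $z$ is faulty.
- Otherwise there is no fault. Return the outcome described above, using at most one call to $C$.

This gives (ii).

*Synchronous runs.* Let $D$ bound the depths of the network and the tree. Under the hypothesis of (iii), $D=O(\log n)$. A state with a fault or an alarm settles in two steps, so consider any other state.

While $d$ is false, a key that is right stays right. So after the first $D$ steps, $\gamma$ can be true only if all keys are right, and it then stays true until $d$ holds. If $\gamma$ stays false for $D+1$ steps, all marks are removed, deepest first. The keys are then written, and $\gamma$ becomes true within $O(D)$ steps. From then on each level of the network is marked within two steps, and law 6 causes $d$. Once $d$ holds, clearing the tree, marks and values takes $O(D)$ steps. □

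**Corollary 9 (Hardness under Unrestricted Queries)** *If one-way functions exist, race-free domains of order 10 are not weakly learnable by recognition with unrestricted queries. Under the Factoring Assumption, this holds even for domains whose synchronous runs have length $O(\log n)$.*

**Proof:** A one-way function $g$ yields a family of pseudorandom functions $C:\{0,1\}^\ell\to\{0,1\}$ with polynomial-size circuits (Goldreich, Goldwasser, & Micali 1986; Håstad *et al.* 1999). Choose $s\in\{0,1\}^\ell$ at random, put $y=g(s)$, and let $\Lambda(p)$ test whether $g(p)=y$. Let $\mathcal D$ be uniform over the states $\sigma_x$.

Suppose a weak learner exists, with polynomials $P,Q$. Given an oracle for a function, run the learner, supplying examples by Theorem 8(i) and answering queries by Theorem 8(ii). Reject if a preimage of $y$ appears or a time bound is exceeded. Turn the hypothesis into a predictor as in Corollary 6, and test it on $\ell Q(n)^2$ fresh random inputs. Accept if its accuracy is at least $1/2+1/(2Q(n))$.

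If the oracle is pseudorandom, a preimage appears with negligible probability, since an inverter given only $y$ could choose $C$ itself and run the same simulation. Until a preimage appears the simulation is exact. By Hoeffding's inequality, we accept with probability at least $1/P(n)$ minus a negligible term.

If the oracle is truly random, the test inputs are distinct and previously unqueried except with negligible probability. Their labels are then independent of the predictions, so we accept with negligible probability. This contradicts pseudorandomness.

Under the Factoring Assumption, there are pseudorandom functions in $\mathrm{NC}^1$ (Naor & Reingold 2004). Let $s$ list the two primes, and let $\Lambda$ check that two numbers of the same length as those primes have the same product as they do. This check is in $\mathrm{NC}^1$, and any accepted string is a factorization. The same argument applies, together with Theorem 8(iii). □

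## Discussion and Conclusions

The closest work is (Michael 2007), from which we take the framework, the learning models, and the device of hiding wires by making them all true. Michael (2011) continues that study with further negative results and some learnable special cases. We are not aware that order independence has been considered, there or elsewhere, as a condition for learning causal domains.

We claim no novelty for the purely monotone case of Theorem 3. There the outcome is a Horn closure, and the elimination method of Valiant (1984), which both of our algorithms use, is enough. Arias, Balcázar, and Tîrnăucă (2017) learn Horn closures of unbounded order, using queries. Narasimhan, Parkes, and Singer (2015) study learning from the endpoints of monotone influence cascades, and Qiu *et al.* (2024) study learning network dynamics from consecutive states. Theorem 3 handles non-monotone laws and hidden intermediate states together, without queries.

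Order independence itself is classical, as confluence in rewriting (Newman 1942) and as speed independence in circuits (Muller & Bartky 1959). On the domains of Theorem 5, an unrestricted query fixes some gates and reads the output. This is the value injection query of Angluin *et al.* (2009), who learn circuits of constant fan-in from such queries and counterexamples. Theorem 4 requires no acyclic circuit structure. In Theorem 8, the use of cryptography to neutralize queries goes back to Angluin and Kharitonov (1995), and self-destruction on tampering to Ishai *et al.* (2006). The marks resemble the reversible pebbling of Bennett (1989). What the construction adds is a single outcome under every schedule, from every state.

It matters that Definition 3 speaks of every state. In Michael's reduction, fluents $F_t^+$ and $F_t^-$ signal the two possible circuit outputs. Either one starts the overwriting, and "$\{\neg F_t^-,F_t^+\}$ causes $F_0$" records the answer. If $F_0$ replaces $F_t^+$ as a trigger of the overwriting, the outcomes on encoded circuit inputs are unchanged and no longer depend on the schedule. So order independence on the support of $\mathcal D$ alone leaves the problem hard. Theorem 3 draws on the behaviour of the environment in states that the agent may never see. The agent need not verify that behaviour, since any hypothesis of the stated form that fits the sample carries the Occam guarantee.

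Some cases remain open. We do not know whether race-free domains of order two with arbitrarily many non-monotone laws are learnable, nor how far the order in Corollary 9 can be lowered. The bound on the order in Theorem 3 cannot be dropped without learning monotone DNF formulas from examples, since such a formula is a monotone domain whose laws share one effect.
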